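\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}[equation]{Theorem}
\newtheorem{cor}[equation]{Corollary}
\newtheorem{prop}[equation]{Proposition}
\newtheorem{lem}[equation]{Lemma}
\theoremstyle{definition}
\newtheorem{exa}[equation]{Example}
\newtheorem{que}[equation]{Question}

\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\Mn}{\mathbf{M}^n}
\newcommand{\Cn}{\mathbf{C}^n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\prox}{\operatorname{prox}_r}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Diag}{\operatorname{Diag}}

\begin{document}
\title{Forcing disk matrices in numerical radius optimization: three sharp dimension bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Han and Lewis observed that the proximal mapping for the numerical radius frequently returns a disk matrix, and that every disk matrix in their experiment was strongly certified. We determine how large a real subspace of the $n$-by-$n$ complex matrices can be if it is to guarantee these outcomes. The largest subspace of inputs that almost surely gives disk outputs has dimension $\lfloor n^2/2\rfloor$, as does the largest linear space of disk matrices. If instead the quadratic penalty sees only the component in a subspace, the largest dimension for which all minimizers, for all inputs, are disk matrices is $n^2-n$. In either setting, requiring every nonzero output to be strongly certified lowers the answer to an explicit Hurwitz--Radon number, at most $2\log_2(n+1)$.
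\end{abstract}

\section{Introduction}
Fix an integer $n\ge2$, and regard the space $\Mn$ of $n$-by-$n$ complex matrices as a real Euclidean space, with inner product $\ip{X}{Y}=\operatorname{Re}\tr(X^*Y)$ and Frobenius norm $\|\cdot\|$. A matrix $A\in\Mn$ has field of values and numerical radius
\[
W(A)=\{u^*Au: u\in\Cn,\ \|u\|=1\},\qquad r(A)=\max\{|z|:z\in W(A)\}.
\]
It is a {\em disk matrix} if $W(A)$ is a disk centered at zero, possibly of radius zero.

Lewis and Overton \cite{LO} found that minimizing $r$ over a random affine family often produces a disk matrix. They explained this by proving that $r$ is partly smooth relative to a manifold of disk matrices of codimension $2n$. Han and Lewis \cite{HL} named the members of that manifold {\em strongly certified}, and experimented with the proximal mapping for $r$. Many of their outputs were disk matrices, and all of those were strongly certified.

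Partial smoothness is a local property, and what it yields is a positive probability. Here we ask how far ``often'' can be improved toward ``always''. Some restriction on the problem is necessary, and we consider two: confining the input to a subspace, and penalizing only the component in a subspace. For each we find the exact largest dimension at which disk matrices can be guaranteed. The answers, $\lfloor n^2/2\rfloor$ and $n^2-n$, are about a quarter and a half of the dimension of $\Mn$. For example, if we prescribe the entries above the diagonal arbitrarily, then {\em every} completion of least numerical radius is a disk matrix. By contrast, the largest dimension at which all nonzero outputs can be strongly certified is at most logarithmic in $n$, and we determine it exactly too. Thus two properties that coincide in the experiment of \cite{HL} have very different global behavior.

The prototype for such bounds is Gerstenhaber's theorem \cite{Ger}, which limits a complex linear space of nilpotent matrices to real dimension $n^2-n$. It does not apply directly, since disk matrices need not be nilpotent. The circular symmetry of block shifts, which supplies one of our extremal examples, is well known \cite{LT}. Evert, Helton, Klep and McCullough \cite{EHKM} recover block shift structure from circular symmetry of a free spectrahedron, a hypothesis involving matrix coefficients of every size, whereas we allow only real scalar coefficients. Our treatment of strong certification adapts the method of Adams, Lax and Phillips \cite{ALP} for spaces of invertible matrices, and of Friedland, Robbin and Sylvester \cite{FRS} for spaces of matrices with simple eigenvalues.

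\section{Two restricted experiments}
Subspaces of $\Mn$, and their dimensions, are always real. Subspaces of $\Cn$, and their dimensions, are complex. For $w$ in the unit circle $\T$ we write
\[
H_w(A)=\tfrac12(w^*A+wA^*).
\]
The function $w\mapsto\lambda_{\max}(H_w(A))$ is the support function of the convex set $W(A)$. Hence $r(A)I-H_w(A)$ is positive semidefinite, and $A$ is a disk matrix exactly when $\lambda_{\max}(H_w(A))=r(A)$ for all $w\in\T$. The disk matrices form a closed cone.

We use the terminology of \cite{HL}. A {\em certificate} for $A\ne0$ is a nonzero polynomial $p\colon\C\to\Cn$ of degree less than $n$ such that
\[
H_w(A)p(w)=r(A)p(w)\qquad(w\in\T).
\]
It is {\em spanning} if $p(\T)$ spans $\Cn$. The matrix $A$ is {\em strongly certified} if it has a spanning certificate and the largest eigenvalue of $H_w(A)$ is simple for every $w\in\T$. This property is invariant under unitary similarity and positive scaling.

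Fix a constant $\lambda>0$ and a subspace $E\subset\Mn$. In the first experiment we evaluate
\[
\prox(Y)=\operatorname{argmin}\{r(A)+\lambda\|A-Y\|^2:A\in\Mn\}
\]
at inputs $Y\in E$. In the second we allow any input $Y\in\Mn$, but solve
\begin{equation}\label{partial}
\min_{A\in\Mn}\big\{r(A)+\lambda\|P_E(A-Y)\|^2\big\},
\end{equation}
where $P_E$ is the orthogonal projection onto $E$. Minimizers exist, since $r$ is a norm. We call a matrix {\em $E$-optimal} if it solves (\ref{partial}) for some $Y$. When $E=\Mn$, both experiments compute the mapping studied in \cite{HL}.

Let $2^\nu$ be the largest power of two dividing at least one of $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, and define
\[
h(n)=2\nu+2 .
\]
Then $h(n)\le2\log_2(n+1)$, and $h(n)=2$ whenever $n\equiv2\pmod4$.

\begin{thm}[Sharp dimension bounds]\label{main}
For every $n\ge2$ and $\lambda>0$, the following hold.
\begin{enumerate}
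\item[{\rm(a)}] The largest dimension of a subspace $E$ such that $\prox(Y)$ is a disk matrix for almost every $Y\in E$ is $\lfloor n^2/2\rfloor$. This is also the largest dimension of a subspace consisting of disk matrices.
\item[{\rm(b)}] The largest dimension of a subspace $E$ such that every $E$-optimal matrix is a disk matrix is $n^2-n$.
\item[{\rm(c)}] The largest dimension of a subspace $E$ such that every nonzero matrix in $\prox(E)$ is strongly certified is $h(n)$. This is also the largest dimension of a subspace $E$ such that every nonzero $E$-optimal matrix is strongly certified.
\end{enumerate}
\end{thm}

We prove the three parts in Sections \ref{linear}, \ref{completions} and \ref{strong}. In part (a), ``almost every'' refers to Lebesgue measure on $E$, and is equivalent to ``every'' by continuity. Parts (b) and (c) concern every input. For (b) the distinction matters, as we show at the end of Section \ref{completions}.

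\section{Subgradients and certificates}
Since $r(A)$ is the maximum of $\ip{wuu^*}{A}=u^*H_w(A)u$ over $w\in\T$ and unit vectors $u$, its subdifferential is
\begin{equation}\label{subdiff}
\partial r(A)=\operatorname{conv}\{wuu^*:w\in\T,\ u\in N_w(A),\ \|u\|=1\},
\end{equation}
where $N_w(A)$ is the null space of $r(A)I-H_w(A)$; see \cite[Section 5]{LO}. In particular, every $R\in\partial r(A)$ satisfies $\|R\|\le1$ and $\ip{R}{A}=r(A)$.

A matrix $A$ solves (\ref{partial}) if and only if
\begin{equation}\label{kkt}
2\lambda P_E(Y-A)\in\partial r(A).
\end{equation}
Consequently, $A$ is $E$-optimal if and only if $\partial r(A)$ meets $E$, or equivalently, $A$ minimizes $r$ over the affine space $A+E^\perp$. The second experiment therefore also covers minimization over affine families, as in \cite{LO}.

For a given $Y$, all solutions of (\ref{partial}) have the same projection onto $E$, by strict convexity, and hence the same numerical radius. They satisfy $r(A)\le\lambda\|Y\|^2$, so the solution set is upper semicontinuous in $Y$. The mapping $\prox$ is continuous, commutes with unitary similarities and with multiplication by elements of $\T$, and by (\ref{kkt}) satisfies
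\begin{equation}\label{near}
\|\prox(Y)-Y\|\le\frac1{2\lambda}.
\end{equation}

Our first tool is a relative of Anderson's theorem on contact points with a circle (see \cite{TY}). The proof uses Ando's representation in the manner of \cite[Lemma 10.1]{Cro}.

\begin{lem}\label{independent}
If $A$ is not a disk matrix, then every $R\in\partial r(A)$ has the form $VDV^*$, where $V$ has linearly independent columns and $D$ is diagonal and invertible. In particular, $R$ is not nilpotent.
\end{lem}

\begin{proof}
We may assume $r(A)=1$. By Ando's theorem \cite{Ando}, as stated in \cite[Theorem 4.2]{HL}, we can write $A=2SUC$ with $U$ unitary, $S$ and $C$ positive semidefinite, and $S^2+C^2=I$. Then
\[
I-H_w(A)=(UC-wS)^*(UC-wS)\qquad(w\in\T).
\]
Since $A$ is not a disk matrix, $T=UC-w_0S$ is invertible for some $w_0\in\T$. A nonzero vector $u\in N_w(A)$ satisfies $Tu=(w-w_0)Su$, so it is an eigenvector of $T^{-1}S$ with eigenvalue $(w-w_0)^{-1}$. The subspaces $N_w(A)$ are therefore linearly independent.

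By (\ref{subdiff}), $R$ is a finite sum $\sum_w wM_w$, where $M_w$ is positive semidefinite with range in $N_w(A)$. Diagonalizing each $M_w$ gives the stated form. Finally, $R\ne0$, and $R^j=VD(V^*VD)^{j-1}V^*$ has the same rank as $R$ for all $j\ge1$.
\end{proof}

Let $f(w)=(1,w,\ldots,w^{n-1})^{\mathsf T}$. Any certificate can be written as $p=Gf$ with $G\in\Mn$, and it is spanning exactly when $G$ is invertible.

\begin{lem}\label{rigid}
\mbox{}
\begin{enumerate}
\item[{\rm(i)}] The certificate of a strongly certified matrix is unique up to a scalar.
\item[{\rm(ii)}] Two nonzero matrices with the same numerical radius and a common spanning certificate are equal.
\end{enumerate}
\end{lem}

\begin{proof}
For (i), let $Gf$ be a spanning certificate and $q$ any certificate. Simplicity gives $G^{-1}q(w)=c(w)f(w)$ on $\T$, for some scalar function $c$. The first component shows that $c$ is a polynomial, and the last shows that it is constant.

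For (ii), let $X$ be the difference of the two matrices, $Gf$ the certificate, and $B=G^*XG$. Then $(B+w^2B^*)f(w)=0$ on $\T$. The coefficient of $w^{j+1}$ in row $i$ gives
\[
\overline{B_{ji}}=-B_{i,j+2}\qquad(1\le i,j\le n),
\]
where the right side is zero if $j+2>n$. Downward induction on $i+j$ shows $B=0$.
\end{proof}

\section{Linear spaces of disk matrices}\label{linear}
We begin with the example that attains the bound in Theorem \ref{main}(a).

\begin{exa}[A block of inputs]\label{block}
The matrices
\[
Y=\begin{bmatrix}0&B\\0&0\end{bmatrix},\qquad B\in\C^{\lfloor n/2\rfloor\times\lceil n/2\rceil},
\]
form a subspace of dimension $\lfloor n^2/2\rfloor$. For $w\in\T$, the unitary matrix $D=I\oplus wI$ satisfies $D^*YD=wY$, and hence $D^*\prox(Y)D=w\prox(Y)$. Both $Y$ and $\prox(Y)$ thus have rotation-invariant fields of values, so they are disk matrices.
\end{exa}

We will prove the matching bound by induction. At each step a direct dimension count is too large by one, and the following obstruction removes the excess.

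\begin{lem}\label{degree}
Let $s\ge2$, and let $L_w\subset\Cn$ be $s$-dimensional subspaces depending continuously on $w\in\T$, with $L_{-w}=L_w$. Then no subspace $E\subset\Mn$ of dimension $2s-1$ has an inner product $(\cdot,\cdot)$ whose norm $|\cdot|$ satisfies
\begin{equation}\label{euclid}
|X|=\max\{u^*H_w(X)u:u\in L_w,\ \|u\|=1\}\qquad(X\in E,\ w\in\T).
\end{equation}
\end{lem}

\begin{proof}
Suppose otherwise. On the complex projective space $\mathbf P(L_w)$, whose points we represent by unit vectors, define a map $\pi_w$ into $E$ by
\[
(\pi_w(u),X)=u^*H_w(X)u\qquad(X\in E).
\]
By (\ref{euclid}) we have $|\pi_w|\le1$. Moreover, if $|X|=1$, then $\pi_w(u)=X$ exactly when $u$ attains the maximum in (\ref{euclid}). The preimage of each point of the unit sphere $\mathbf S\subset E$ is therefore a nonempty projective subspace.

Both $\mathbf P(L_w)$ and $\mathbf S$ have real dimension $2s-2$. The zero set of the real-analytic function $1-|\pi_w|^2$ maps onto $\mathbf S$, so it cannot have measure zero. Hence the function vanishes identically, and $\pi_w$ is a smooth map onto $\mathbf S$. The preimage of a regular value is a finite nonempty projective subspace, that is, a single point. Thus $\pi_w$ has degree $\pm1$ with respect to the complex orientation of its domain and a fixed orientation of $\mathbf S$.

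Choosing orthonormal bases of $L_w$ continuously along an arc shows, by homotopy invariance, that this degree is independent of $w$. But $\pi_{-1}=-\pi_1$, and the antipodal map of the even-dimensional sphere $\mathbf S$ has degree $-1$. This is a contradiction.
\end{proof}

\begin{thm}[Spaces of disk matrices]\label{spaces}
Every subspace $E\subset\Mn$ consisting of disk matrices has dimension at most $\lfloor n^2/2\rfloor$.
\end{thm}

\begin{proof}
For $X\in E$ and $w\in\T$, the extreme eigenvalues of $H_w(X)$ are $\pm r(X)$. Define
\[
V_w(E)=\sum_{X\in E}\operatorname{range}H_w(X),\qquad s(E)=\max_{w\in\T}\dim V_w(E).
\]
The space $V_w(E)=V_{-w}(E)$ is spanned by the columns of the matrix polynomials $X+w^2X^*$, as $X$ runs through a basis of $E$. It therefore has dimension $s(E)$ outside a finite subset of $\T$. From there it extends to a continuous family of $s(E)$-dimensional subspaces on all of $\T$: take the exterior product of $s(E)$ generically independent columns, and divide by the greatest common divisor of its components.

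Write $s=s(E)$ and $\varphi(s)=\lfloor s^2/2\rfloor$. We prove $\dim E\le\varphi(s)$ by induction on $s$. There is nothing to prove if $E=\{0\}$, so assume otherwise, in which case $s\ge2$.

\medskip\noindent{\em Step 1: a smaller space.}
Let $k\ge1$ be the least value of $\dim N_w(X)$ over all $w\in\T$ and nonzero $X\in E$. Choose $A\in E$ attaining this value for some $w$, with $r(A)=1$, and write $N_w=N_w(A)$. As $N_w$ is the null space of $2wI-A-w^2A^*$, it has dimension $k$ for all but finitely many $w$. Define
\[
F=\{X\in E: r(A+tX)=1\mbox{ for all real $t$ near }0\}.
\]
We claim that, whenever $\dim N_w=k$ and $0\ne u\in N_w$,
\begin{equation}\label{face}
F=\{X\in E:H_w(X)u=0\}.
\end{equation}
If $X\in F$, then for small $t>0$ the two matrices $I-H_w(A\pm tX)$ are positive semidefinite and their sum annihilates $u$. Each therefore annihilates $u$, so $H_w(X)u=0$. Conversely, suppose $H_w(X)u=0$. For small $t$, exactly $k$ eigenvalues of $H_w(A+tX)$ are near $1$. They include the largest, so by minimality of $k$ they coincide. Since $u$ is an eigenvector with eigenvalue $1$, we obtain $r(A+tX)=1$. This proves (\ref{face}), and shows that $F$ is a subspace.

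Call $w$ {\em regular} if $N_w$ and $N_{-w}$ have dimension $k$, and $V_w(E)$ and $V_w(F)$ have dimensions $s$ and $s(F)$. All but finitely many $w$ are regular, and if $w$ is regular then so is $-w$. For regular $w$, the spaces $N_{\pm w}$ are the eigenspaces of $H_w(A)$ for $\pm1$. Applying (\ref{face}) at $\pm w$ gives an orthogonal sum
\begin{equation}\label{sum}
N_w\oplus N_{-w}\oplus V_w(F)\subset V_w(E).
\end{equation}
Hence $s(F)\le s-2k$. Furthermore, for a unit vector $u\in N_w$, the real-linear map
\begin{equation}\label{eval}
E\to\{v\in V_w(E):u^*v\in\R\},\qquad X\mapsto H_w(X)u,
\end{equation}
has kernel $F$, and its target has real dimension $2s-1$. By induction,
\[
\dim E\le2s-1+\varphi(s(F))\le2s-1+\varphi(s-2)=\varphi(s)+1.
\]
Suppose, for a contradiction, that equality holds throughout. Then the map (\ref{eval}) is onto for every regular $w$. Since $\varphi(0)=\varphi(1)<\varphi(2)<\varphi(3)<\cdots$, either $s=3$ or $s(F)=s-2$.

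\medskip\noindent{\em Step 2: the case $s=3$.}
Here $\dim E=5$. For regular $w$ and $X\in E$, the eigenvalues of $H_w(X)$ on $V_w(E)$ are $r(X)$, $-r(X)$ and $\tr H_w(X)$. Thus
\[
2r(X)^2=\tr\big(H_w(X)^2\big)-\big(\tr H_w(X)\big)^2,
\]
so the norm $r$ on $E$ comes from an inner product. Let $L_w$ be the continuous extension of $V_w(E)$. Equation (\ref{euclid}) holds for this norm at regular $w$, and hence at all $w$, contradicting Lemma \ref{degree}.

\medskip\noindent{\em Step 3: the case $s(F)=s-2$.}
Now $k=1$, and (\ref{sum}) is an equality. For regular $w$, put $L_w=N_w\oplus N_{-w}$. Being the orthogonal complement of $V_w(F)$ in $V_w(E)$, this family of planes extends continuously to $\T$, with $L_{-w}=L_w$.

Fix a regular $w$ and unit vectors $u_\pm\in N_{\pm w}$. For $B\in F$, the matrix $H_w(A+B)$ sends $u_\pm$ to $\pm u_\pm$ and preserves $V_w(E)$, so it preserves $V_w(F)$. Let $Q$ and $K_B$ be the restrictions of $I-H_w(A)$ and $H_w(B)$ to $V_w(F)$. Then $Q$ is positive definite. Given $X\in E$, write
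\[
H_w(X)u_+=\alpha u_++\beta u_-+z,\qquad z\in V_w(F).
\]
For small $B\in F$, the second-order perturbation formula for a simple eigenvalue gives
\begin{equation}\label{second}
\frac12\,\frac{d^2}{dt^2}\Big|_{t=0}r(A+B+tX)=\frac{|\beta|^2}2+z^*(Q-K_B)^{-1}z.
\end{equation}
The term of degree two in $B$ on the right is $\|Q^{-1/2}K_BQ^{-1}z\|^2$. The Hermitian operators $K_B$ have no common null vector, since their ranges span $V_w(F)$. Therefore (\ref{second}) is constant for $B$ near zero in $F$ if and only if $z=0$. But the left side does not involve $w$. We conclude that the subspace
\[
E'=\{X\in E:H_w(X)N_w\subset L_w\}
\]
is the same for all regular $w$. Using both $w$ and $-w$, we see that $H_w(X)$ preserves $L_w$ for every $X\in E'$.

Since (\ref{eval}) is onto, $F$ has codimension three in $E'$. As $A\in E'\setminus F$, we can choose a complement $E''$ of $F$ in $E'$ that contains $A$. For regular $w$ and $X\in E''$, let $T_w(X)$ be the restriction of $H_w(X)$ to $L_w$. By (\ref{face}), the linear map $T_w$ is injective. When $X$ is near $A$, the two eigenvalues of $T_w(X)$ are near $\pm1$, so they are the extreme eigenvalues $\pm r(X)$ of $H_w(X)$. Hence the linear form $\tr T_w(X)$ vanishes identically. The positive definite quadratic form
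\[
|X|^2=\tfrac12\tr\big(T_w(X)^2\big)\qquad(X\in E'')
\]
agrees with $r(X)^2$ near $A$, and so is independent of $w$. It follows that $T_w(X)$ has eigenvalues $\pm|X|$ for all $X\in E''$. Thus (\ref{euclid}) holds on the three-dimensional space $E''$ for regular $w$, and by continuity for all $w$. This again contradicts Lemma \ref{degree}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}{\rm(a)}]
If $\prox(Y)$ is a disk matrix for almost every $Y\in E$, then by continuity it is so for every $Y\in E$. By (\ref{near}), we have $Y=\lim_{\alpha\to\infty}\alpha^{-1}\prox(\alpha Y)$, so $E$ consists of disk matrices. Theorem \ref{spaces} and Example \ref{block} complete the proof.
\end{proof}

The inputs in \cite{HL} are normalized, and the bound has a version for that setting. If $\dim E>\lfloor n^2/2\rfloor$, then some unit matrix in $E$ lies at positive distance from the disk matrices. By (\ref{near}), for all sufficiently large $\lambda$, a uniformly random unit input from $E$ then has a non-disk output with positive probability.

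\section{Completions and normal matrices}\label{completions}
We turn to the second experiment. Lemma \ref{independent} and the optimality condition (\ref{kkt}) immediately give the following guarantee.

\begin{thm}[Sufficient condition for disk minimizers]\label{nilpotent}
If a subspace $E\subset\Mn$ consists of nilpotent matrices, then every $E$-optimal matrix is a disk matrix.
\end{thm}

The strictly upper triangular matrices form such a subspace, of dimension $n^2-n$. The obstacle to a larger example is a normal matrix.

\begin{lem}\label{unitary}
If $E$ contains a nonzero normal matrix, then some unitary matrix is $E$-optimal. In particular, some $E$-optimal matrix is not a disk matrix.
\end{lem}

\begin{proof}
After scaling, the normal matrix is $R=\sum_j\rho_jw_ju_ju_j^*$, where $u_1,\ldots,u_n$ are orthonormal, $w_j\in\T$, $\rho_j\ge0$ and $\sum_j\rho_j=1$. The unitary matrix $U=\sum_jw_ju_ju_j^*$ satisfies $u_j\in N_{w_j}(U)$, so $R\in\partial r(U)$ by (\ref{subdiff}). Its field of values is the convex hull of the points $w_j$, which is not a disk centered at zero.
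\end{proof}

\begin{cor}[Completion patterns]
Fix a set of positions $(i,j)$, viewed as the arcs of a directed graph on $\{1,\ldots,n\}$. The graph has no directed cycle or loop if and only if, for all values prescribed in those positions, every completion of least numerical radius is a disk matrix.
\end{cor}

\begin{proof}
The completions in question are the $E$-optimal matrices, where $E$ consists of the matrices supported on the given positions. If the graph is acyclic, these are nilpotent. Otherwise $E$ contains the adjacency matrix of a cycle, which is normal.
\end{proof}

The next result strengthens the complex case of Gerstenhaber's bound, since a nonzero nilpotent matrix is never normal.

\begin{thm}[Normal matrices in subspaces]\label{normal}
Every subspace of $\Mn$ of dimension greater than $n^2-n$ contains a nonzero normal matrix.
\end{thm}

\begin{proof}
It suffices to treat the Grassmannian $\mathcal G$ of subspaces of dimension $d=n^2-n+1$. This is a connected manifold of dimension $d(n^2+n-1)$. Consider any semi-algebraic set $\mathcal C\subset\Mn\setminus\{0\}$ that is invariant under nonzero real scaling. The set $\mathcal I(\mathcal C)$ of pairs $(E,\ell)$, where $E\in\mathcal G$ and $\ell\subset E$ is a real line spanned by an element of $\mathcal C$, has dimension
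\begin{equation}\label{incidence}
(\dim\mathcal C-1)+(d-1)(n^2+n-1)=\dim\mathcal G+\dim\mathcal C-(n^2+n).
\end{equation}

By the spectral theorem, the normal matrices with eigenvalue multiplicities $m_1,\ldots,m_q$ form a smooth manifold of dimension
\[
n^2-\sum_im_i^2+2q=n^2+n-\sum_i(m_i-1)(m_i+2).
\]
Those with simple eigenvalues thus form a manifold $\mathcal N$ of dimension $n^2+n$. The others form a closed set of dimension at most $n^2+n-4$. Let $\mathcal G_0$ consist of the subspaces in $\mathcal G$ containing no nonzero normal matrix with a repeated eigenvalue. By (\ref{incidence}), its complement is a closed semi-algebraic set of codimension at least four. Hence $\mathcal G_0$ is open and connected.

The set $\mathcal I(\mathcal N)$ is a Grassmannian bundle over the projectivization of $\mathcal N$. It is therefore a smooth manifold, and by (\ref{incidence}) it has the same dimension as $\mathcal G$. Consider the projection $\pi(E,\ell)=E$, restricted to the pairs with $E\in\mathcal G_0$. This map into $\mathcal G_0$ is proper, because a limit of normal matrices is normal. The number of preimages of a regular value consequently has constant parity, the degree of $\pi$ modulo two.

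To compute this degree, let $E_0$ be spanned by the strictly upper triangular matrices and $D=\Diag(1,2,\ldots,n)$. A normal triangular matrix is diagonal, so $E_0$ lies in $\mathcal G_0$ and has the single preimage $(E_0,\R D)$. The kernel of the derivative of $\pi$ there is $(T_D\mathcal N\cap E_0)/\R D$. Tangent vectors to $\mathcal N$ at $D$ have the form $D'+KD-DK$, with $D'$ diagonal and $K$ skew-Hermitian. Their off-diagonal entries are $(j-i)K_{ij}$, so any upper triangular tangent vector is diagonal. The kernel is thus trivial, and $E_0$ is a regular value.

The degree is therefore odd, so $\pi$ maps onto $\mathcal G_0$. Subspaces outside $\mathcal G_0$ contain a nonzero normal matrix by definition.
\end{proof}

Theorem \ref{nilpotent}, Lemma \ref{unitary} and Theorem \ref{normal} together prove Theorem \ref{main}(b). For typical subspaces above the threshold, the failure is also visible to a random input.

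\begin{prop}\label{generic}
If $n^2-n<d\le2n^2$, then for almost every $d$-dimensional subspace $E$ there is a nonempty open set of inputs $Y$ for which no solution of {\rm(\ref{partial})} is a disk matrix.
\end{prop}

\begin{proof}
The normal matrices having two eigenvalues linearly dependent over $\R$ form a set of dimension less than $n^2+n$. By (\ref{incidence}) and Theorem \ref{normal}, almost every subspace of dimension $n^2-n+1$ contains a normal matrix $R$ outside that set. The same follows for larger $d$ by passing to a random subspace.

In the notation of Lemma \ref{unitary}, every $\rho_j$ is then positive and the numbers $w_j^2$ are distinct. The matrix $U$ solves (\ref{partial}) for $Y=U+R/(2\lambda)$. Any solution $A$ satisfies $r(A)=1$ and $\ip{R}{A}=\ip{R}{U}=1$, which forces $u_j\in N_{w_j}(A)$ for all $j$. In the basis $(u_j)$ we deduce $A_{jj}=w_j$, and for $i\ne j$,
\[
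w^*A_{ij}+w\overline{A_{ji}}=0\qquad\mbox{for both }w=w_i\mbox{ and }w=w_j.
\]
Hence $A=U$. By upper semicontinuity, all solutions for nearby inputs are near $U$, and so are not disk matrices.
\end{proof}

Exceptional subspaces do exist.

\begin{exa}[Almost always, but not always]
Let $n=2$, and let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices, numbered so that $\sigma_1=\Diag(1,-1)$. Let $E$ be the three-dimensional space of matrices
\[
R=x_1\sigma_1+x_2(\sigma_2+i\sigma_1)+x_3(\sigma_3+i\sigma_2)\qquad(x\in\R^3).
\]
Suppose that a non-disk matrix $A$ solves (\ref{partial}), with subgradient $R=2\lambda P_E(Y-A)$. By Lemma \ref{independent}, $R$ is a sum of at most two terms $d_ju_ju_j^*$. Choosing $w$ to make $w^*d_1$ imaginary makes $H_w(R)$ singular, and hence zero, since it has zero trace. Thus $(x_1,x_2,x_3)$ and $(x_2,x_3,0)$ are linearly dependent, which forces $x_2=x_3=0$.

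Now $2|x_1|=|\ip{R}{\sigma_1}|\le r(\sigma_1)=1$, so $\ip{R}{A}=r(A)$ implies $A_{11}=-A_{22}=\pm r(A)$, and then $H_1(A)=\pm r(A)\sigma_1$. Both $A$ and $R$ are therefore orthogonal to $\sigma_2+i\sigma_1$, and hence so is $Y$. For all inputs outside one hyperplane, then, every solution is a disk matrix, although $\dim E>n^2-n$.
\end{exa}

\section{Strongly certified families}\label{strong}
A strongly certified matrix determines a basis of $\Cn$ up to a common scalar, namely the coefficients of its certificate. Negating the matrix changes the sign of every other basis vector. This symmetry obstructs large families, even nonlinear ones.

We use two facts about real projective space $\mathbf{RP}^m$, for $m\ge2$. Let $\gamma$ be the complexification of its tautological line bundle. First, every complex line bundle on $\mathbf{RP}^m$ is trivial or isomorphic to $\gamma$, since $H^2(\mathbf{RP}^m;\mathbf Z)$ has order two and is generated by $c_1(\gamma)$. Secondly, by a theorem of Adams \cite[Theorem 7.3]{Adams}, the class $[\gamma]-1$ has order $2^{\lfloor m/2\rfloor}$ in the reduced complex $K$-group $\widetilde K(\mathbf{RP}^m)$.

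\begin{thm}[Necessary condition for strong certification]\label{odd}
Suppose that $x\mapsto A(x)$ is a continuous map from the unit sphere in $\R^d$ to the strongly certified matrices in $\Mn$, with $A(-x)=-A(x)$. Then $d\le h(n)$.
\end{thm}

\begin{proof}
We may assume $d\ge3$. Let $\Lambda_x$ be the set of $G\in\Mn$ such that $Gf$ is zero or a certificate for $A(x)$. It is the solution set of a finite complex linear system depending continuously on $x$. By Lemma \ref{rigid}(i) it is a complex line whose nonzero elements are invertible. These lines therefore form a line bundle over the sphere.

Put $\Sigma=\Diag(1,-1,1,\ldots)$, so that $f(-w)=\Sigma f(w)$. Since $H_w(-A)=H_{-w}(A)$, we have $\Lambda_{-x}=\Lambda_x\Sigma$. The identifications
\[
(x,G)\sim(-x,G\Sigma)\quad(G\in\Lambda_x),\qquad\quad(x,v)\sim(-x,\Sigma v)\quad(v\in\Cn)
\]
define a line bundle $\xi$ and a rank-$n$ bundle $\eta$ over $\mathbf{RP}^{d-1}$. The bundle $\eta$ is the sum of $\lceil n/2\rceil$ trivial line bundles and $\lfloor n/2\rfloor$ copies of $\gamma$. The map $G\otimes v\mapsto Gv$ respects the identifications and is invertible on each fiber, so $\xi\otimes\eta$ is trivial.

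If $\xi$ is trivial, we obtain $\lfloor n/2\rfloor([\gamma]-1)=0$. If $\xi\cong\gamma$, then since $\gamma\otimes\gamma$ is trivial we obtain $\lceil n/2\rceil([\gamma]-1)=0$. In either case Adams's theorem gives $\lfloor(d-1)/2\rfloor\le\nu$, so $d\le2\nu+2$.
\end{proof}

To attain this bound we use weighted shifts. For $a\in\C^{n-1}$, let $J(a)\in\Mn$ have superdiagonal $a$ and all other entries zero. With $D_w=\Diag(1,w,\ldots,w^{n-1})$, these are exactly the matrices $A$ satisfying $D_w^*AD_w=wA$ for all $w\in\T$. In particular,
\[
H_w(J(a))=D_wH_1(J(a))D_w^*.
\]
If all weights $a_j$ are positive, then by the Perron--Frobenius theorem the largest eigenvalue of $H_1(J(a))$ is simple and has a positive eigenvector $x$. Thus $J(a)$ is strongly certified, with certificate $D_wx$.

\begin{lem}\label{logconcave}
Suppose that $y_1,\ldots,y_{n-1}$ are positive and satisfy $y_j^2\ge y_{j-1}y_{j+1}$ for $1\le j<n$, where $y_0=y_n=0$. Then $\prox(J(y))$ is zero or strongly certified.
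\end{lem}

\begin{proof}
By the symmetries of $\prox$, the output is a weighted shift $A=J(a)$. A diagonal unitary similarity shows that $r(J(a))$ depends only on the moduli $|a_j|$, so optimality gives $a_j\ge0$. Suppose $\rho=r(A)>0$. We must show that every $a_j$ is positive.

For real weights, $r(J(a))=\lambda_{\max}(H_1(J(a)))$. The optimality condition for this function provides a real positive semidefinite matrix $M$ with $H_1(A)M=\rho M$ and $M_{i,i+1}=y_i-a_i$ for $1\le i<n$. Setting $a_0=a_n=0$ and comparing diagonal entries gives
\begin{equation}\label{diag}
a_{i-1}(y_{i-1}-a_{i-1})+a_i(y_i-a_i)=2\rho M_{ii}\qquad(1\le i\le n).
\end{equation}
Also $a_i\le2\rho$, since $a_i/2$ is an entry of $H_1(A)$.

Suppose $a_j=0$ for some $1\le j<n$. Then $M_{j,j+1}=y_j>0$, so $M_{jj}$ and $M_{j+1,j+1}$ are positive. Equation (\ref{diag}) with $i=j$ shows that $a_{j-1}>0$ and $M_{jj}\le y_{j-1}-a_{j-1}<y_{j-1}$. With $i=j+1$ it shows likewise that $M_{j+1,j+1}<y_{j+1}$. We reach the contradiction
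\[
y_j^2\le M_{jj}M_{j+1,j+1}<y_{j-1}y_{j+1}.\qedhere
\]
\end{proof}

From now on we fix
\[
x=(1,\sqrt2,\ldots,\sqrt2,1)\in\R^n,\qquad y_j=x_jx_{j+1}\quad(1\le j<n).
\]
Every positive multiple of $y$ satisfies the hypothesis of Lemma \ref{logconcave}. The weighted shift $K$ with weights $2/y_j$ is the Crabb matrix. The averaging in the next proof is the device used to produce a subgradient at $K$ in \cite[Section 4]{LO}.

\begin{lem}\label{crabb}
If $r(A)=1$ and $\partial r(A)$ contains a positive multiple of $J(y)$, then $A=K$, so $A$ is strongly certified.
\end{lem}

\begin{proof}
A direct check gives $H_1(K)x=x$. Hence $r(K)=1$, and $p(w)=D_wx$ is a spanning certificate for $K$. Integrating over $\T$ with respect to normalized arc length, we have $J(y)=\int wp(w)p(w)^*$. The subgradient inequality gives
\[
0\ge\ip{J(y)}{K-A}=\int p(w)^*\big(I-H_w(A)\big)p(w).
\]
Since $I-H_w(A)$ is positive semidefinite, $p$ is also a certificate for $A$. Now apply Lemma \ref{rigid}(ii).
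\end{proof}

\begin{proof}[Proof of Theorem \ref{main}{\rm(c)}]
We first prove the upper bounds. Consider inputs $Y\in E$ on the sphere $\|Y\|=1/\lambda$. By (\ref{kkt}), zero is never an output for these inputs, in either experiment. In the first experiment, $\prox$ is odd and continuous, so Theorem \ref{odd} gives $\dim E\le h(n)$.

In the second, suppose that all nonzero $E$-optimal matrices are strongly certified. Let $A$ and $A'$ solve (\ref{partial}) for the same input on the sphere. Their midpoint is also a solution, with the same numerical radius $\rho$, and so has a spanning certificate $p$. The sum of the positive semidefinite matrices $\rho I-H_w(A)$ and $\rho I-H_w(A')$ annihilates $p(w)$, so each does. Lemma \ref{rigid}(ii) gives $A=A'$. Being unique, the solution is an odd continuous function of $Y$, and Theorem \ref{odd} applies again.

One subspace attains both bounds. Choose $q\in\{\lfloor n/2\rfloor,\lceil n/2\rceil\}$ divisible by $2^\nu$. There exist $2\nu+1$ pairwise anticommuting Hermitian unitary matrices $\Gamma_j$ of size $q$. Indeed, start from the identity of size $q/2^\nu$, and $\nu$ times replace the current family $(\Gamma_j)$ by the matrices $\sigma_1\otimes\Gamma_j$, $\sigma_2\otimes I$ and $\sigma_3\otimes I$. The classical Hurwitz--Radon family
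\[
O(z)=z_0I+i\sum_{j=1}^{2\nu+1}z_j\Gamma_j\qquad(z\in\R^{h(n)})
\]
then satisfies $O(z)^*O(z)=\|z\|^2I$.

Group the coordinates of $\Cn$ by parity, putting a class of size $q$ first. In this ordering we can write $J(y)$ in block form and define a linear family $R(z)$ by
\[
J(y)=\begin{bmatrix}0&B\\C&0\end{bmatrix},\qquad
R(z)=\begin{bmatrix}0&O(z)B\\CO(z)^*&0\end{bmatrix}.
\]
For a unit vector $z$, the matrix $R(z)$ is similar to $J(y)$ through the unitary matrix $O(z)\oplus I$. The range $E$ of $R$ is thus a subspace of dimension $h(n)$, each nonzero element of which is unitarily similar to a positive multiple of $J(y)$. By Lemma \ref{logconcave}, every nonzero matrix in $\prox(E)$ is strongly certified. Every nonzero $E$-optimal matrix has a nonzero subgradient in $E$, so it is strongly certified by Lemma \ref{crabb}.
\end{proof}

The obstruction in Theorem \ref{odd} produces at least one input at which strong certification fails, but says nothing about the measure of such inputs. Likewise, Proposition \ref{generic} does not cover exceptional subspaces. We leave the following open.

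\begin{que}
What are the largest dimensions in parts (b) and (c) of Theorem \ref{main} if the conclusions are required only for almost every input?
\end{que}

\end{document}
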